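# Fluctuations around the Sine Kernel: Non-Intersecting Brownian Paths Have One Peak per Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first corrections to the sine kernel in the Airy and Pearcey transitions consist of a smooth and an oscillating term of the same order. We trace the balance between them to an exact law. For $n$ non-intersecting Brownian bridges with arbitrary deterministic endpoints, possibly confined by continuous barriers, we prove a sharp differential inequality that extends strong log-concavity from one path to $n$ paths. Without barriers, or between Lipschitz barriers, it implies that the mean density has exactly $n$ local maxima at every time. It also shows that, in any correction of the above form for these ensembles, the oscillating term is at least as strong as the smooth one.

## 1. Introduction and Statement of Results

At edges and cusps of the spectrum, the eigenvalues of many large Hermitian random matrices are governed by the Airy kernel $\mathbb K^{\rm Ai}$ and the Pearcey kernel $\mathbb K^{\rm P}$. Deep inside the bulk both turn into the sine kernel, and Neuschel and Venker [15] have computed the fluctuations around this limit. Each of their two formulas contains a smooth term and a term oscillating on the scale of the particle spacing. The terms have the same order, so they compete in deciding whether the density rises or falls. Can the smooth term ever win? We show that for non-intersecting Brownian paths with deterministic boundary data it cannot, and that the reason is a statement valid for every finite number of paths.

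To see the competition, take the fluctuations in [15, Theorems 1.1 and 1.4] at distance $L$ from the edge or cusp. Put both times equal to $0$, put $u=v$, and differentiate in $u$. This gives

$$
-\frac{1+\sin\left(\frac43L^{3/2}-2u\right)}{2\pi L^{3/2}}\quad\text{(Airy)},\qquad
\frac{\sqrt3+2\sin\left(\frac{3\sqrt3}4L^{4/3}+\sqrt3\,u\right)}{6\pi L^{4/3}}\quad\text{(Pearcey)}.
$$

(We have corrected a misprint. The coefficient $c_{0,0}$ in the proof of [15, Theorem 1.4] gives the phase $\frac{3\sqrt3}{4}L^{4/3}+\frac{\sqrt3}2(u+v+\tau_1+\tau_2)$ in the oscillating term.) For the Airy kernel the two terms tie. For the Pearcey kernel the oscillation wins by the factor $2/\sqrt3$.

We now define the models. Let $T>0$, $a_1<\dots<a_n$ and $b_1<\dots<b_n$. Let $\ell<r$ be continuous functions on $[0,T]$, where $\ell\equiv-\infty$ and $r\equiv+\infty$ are allowed. Write $I_t=(\ell(t),r(t))$ and assume $a_k\in I_0$, $b_k\in I_T$ for all $k$. Let $X_1,\dots,X_n$ be standard Brownian bridges from $(0,a_k)$ to $(T,b_k)$, conditioned on

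$$\ell\le X_1<\dots<X_n\le r\quad\text{on }[0,T].$$

If there are no barriers, we also allow endpoints to coincide, by passing to the limit. The variance of a single free bridge at time $t$ is

$$\sigma^2=t(T-t)/T .$$

We include as the case $T=\infty$, $\sigma^2=t$, $I_t=\mathbb R$ the Non-Intersecting Brownian Motions (NIBM). These are the eigenvalues of a Hermitian Brownian motion $M(t)$ started from a deterministic matrix with eigenvalues $a_1,\dots,a_n$, each entry having variance $t$. We call any of these models an *ensemble*.

At a fixed time $t\in(0,T)$ the particles form a determinantal process with a kernel $K$ that is smooth on $I_t^2$. Let $\rho(x)=K(x,x)$ be the density and $\rho_2$ the two-point correlation function. The strength of the level repulsion at $x$ is

$$
\Pi(x):=\lim_{y\to x}\frac{\rho_2(x,y)}{\rho(x)(x-y)^2}=\Big(K_{xy}-\frac{K_xK_y}{K}\Big)(x,x).
$$

Our first result is an inequality between $\rho$ and $\Pi$.

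**Theorem 1.1.** *For every ensemble, every $t\in(0,T)$ and every point of $I_t$,*

$$
\mathcal E:=\big((\log\rho)''\big)^2-\frac{4\rho'\,\Pi'}{\rho^2}\ \ge\ \frac1{\sigma^4}.\tag{1.1}
$$

*In particular, $|\rho''|\ge\rho/\sigma^2$ at every critical point of $\rho$. For bridges without barriers, equality in (1.1) holds everywhere if $a_1=\dots=a_n$ and $b_1=\dots=b_n$, and nowhere otherwise.*

The equality case is the Gaussian Unitary Ensemble (GUE). For $n=1$ we have $\Pi=0$, and (1.1) is the strong log-concavity of Brascamp and Lieb [5].

We call a time $t$ *regular* if each finite barrier satisfies its condition in

$$
\limsup_{s\downarrow t}\frac{\ell(s)-\ell(t)}{\sqrt{s-t}}>-\infty,\qquad \liminf_{s\downarrow t}\frac{r(s)-r(t)}{\sqrt{s-t}}<\infty .
$$

All times are regular if the barriers are absent or Lipschitz. A fixed time is almost surely regular for a Brownian barrier, such as those in the Gibbs property of the Airy line ensemble [7].

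**Theorem 1.2.** *For every ensemble and every regular time $t$, the density $\rho$ has exactly $2n-1$ critical points in $I_t$. They are non-degenerate, and they consist of $n$ local maxima and $n-1$ local minima.*

*For bridges with distinct starting points and distinct endpoints, if all times are regular, the maxima form $n$ disjoint smooth curves, the $k$-th of which joins $(0,a_k)$ to $(T,b_k)$.*

**Remark 1.3.** Thus no choice of the data makes two peaks merge, however much the distributions of neighbouring paths overlap. The real symmetric analogue is false. For the $2\times2$ GOE the density is proportional to $e^{-x^2/2}\,\mathbb E|x-Z|$ with $Z$ standard normal. It has a single maximum, because $\mathbb P(|Z|<x)<x\,\mathbb E|x-Z|$ for $x>0$.

We return to the opening question. Consider a sequence of ensembles and times, with points $x_0\in I_t$, scales $\gamma>0$ and smooth non-vanishing gauge factors $h$, all of which may vary along the sequence. Put

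$$
\widehat K(u,v)=\frac1\gamma\,\frac{h(u)}{h(v)}\,K\Big(x_0+\frac u\gamma,x_0+\frac v\gamma\Big),\qquad \mathbb K^{\rm S}(u,v)=\frac{\sin(u-v)}{\pi(u-v)} .
$$

**Corollary 1.4.** *Let $0<\varepsilon\to0$ along the sequence, and let the error terms below apply to all partial derivatives of order at most three at $(0,0)$.*

*(i) If $\widehat K=\mathbb K^{\rm S}+\mathcal O(\varepsilon)$, then $\liminf \varepsilon\gamma^2\sigma^2>0$.*

*(ii) If, for real constants $\alpha,\kappa$ and arbitrary real phases $\phi$,*

$$
\widehat K(u,v)=\mathbb K^{\rm S}(u,v)+\frac{\varepsilon}{2\pi}\Big(\alpha(u+v)\cos(u-v)+\kappa\sin(u+v+\phi)\Big)+o(\varepsilon),\tag{1.2}
$$

*then*

$$
\kappa^2\ \ge\ \alpha^2+\limsup\frac1{4\varepsilon^2\gamma^4\sigma^4}.
$$

**Remark 1.5.** After a change of scale and gauge, both equal-time fluctuations of [15] have the shape (1.2). The Airy kernel has $|\kappa|=|\alpha|$, on the boundary of the permitted region, and the Pearcey kernel has $|\kappa|=\frac2{\sqrt3}|\alpha|$. The Airy kernel even satisfies $\mathcal E\equiv0$, which is equality in (1.1) with $\sigma=\infty$. This follows from (2.8) below, since it is symmetric and $(\partial_x+\partial_y)\mathbb K^{\rm Ai}=-{\rm Ai}(x){\rm Ai}(y)$.

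For $n^{-1/2}M(t)$ in the usual bulk scaling $\gamma\asymp n$, part (i) says that no initial condition gives convergence with three derivatives at a rate faster than $1/(nt)$.

For NIBM and for the Pearcey process the peaks can be located. Following [15], let

$$
\mathbb K^{\rm P}_{\tau,\tau}(u,v)=\frac1{(2\pi i)^2}\int_{i\mathbb R}d\zeta\int_{\Gamma^{\rm P}}d\omega\,\frac{e^{-\zeta^4/4-\tau\zeta^2/2-v\zeta+\omega^4/4+\tau\omega^2/2+u\omega}}{\zeta-\omega},
$$

where $\Gamma^{\rm P}$ runs from $\pm\infty e^{i\pi/4}$ to $0$ and from $0$ to $\pm\infty e^{-i\pi/4}$. Set

$$
P_\tau(x)=\frac1{2\pi i}\int_{i\mathbb R}e^{-\zeta^4/4-\tau\zeta^2/2-x\zeta}\,d\zeta,\qquad Q_\tau(x)=\frac1{2\pi i}\int_{\Gamma^{\rm P}}e^{\omega^4/4+\tau\omega^2/2+x\omega}\,d\omega .
$$

**Theorem 1.6.** *(i) For NIBM, the local maxima of $\rho$ are the zeros of $\mathbb E\det(x-M(t))$.*

*(ii) For every $\tau\in\mathbb R$, all critical points of the Pearcey density $\mathbb K^{\rm P}_{\tau,\tau}(x,x)$ are non-degenerate. Its local maxima are the real zeros of $P_\tau$, and its local minima are the real zeros of $Q_\tau$.*

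Let us comment on earlier work. For the GUE, the count in Theorem 1.2 is classical, since $\rho'$ is a multiple of the product of two consecutive Hermite functions (see e.g. [11]). The oscillating corrections were expanded in [10], and $1/n$ corrections for deformed ensembles were studied in [9]. A similar factorisation of $\rho'$ is available for NIBM and the Pearcey kernel [6, 18], and Theorem 1.6 makes use of it. It rests on one set of endpoints being a single point.

For $p$ starting points and $q$ endpoints, the kernel is described by a Riemann–Hilbert problem of size $p+q$ [8], and bulk universality for smooth boundary data is treated in [1]. We know of no earlier result on the number of peaks for general endpoints or barriers when $n\geq 2$, nor of a form of (1.1) for $n\ge2$.

Our tools are classical: total positivity [13, 14] and log-concavity [3, 17]. The new step is to apply total positivity to the paths together with their infinitesimal Galilean shift, placed on two copies of the real line. The sign cancellation at a lower barrier is the twisted cyclic symmetry familiar from the totally non-negative Grassmannian [16]. Corollary 1.4(ii) takes the expansion (1.2) as a hypothesis, and we do not address when it holds.

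## 2. Proofs

### 2.1. Kernels and approximations

Write $p_s(x)=(2\pi s)^{-1/2}e^{-x^2/2s}$. The eigenvalues of $M(t)$ have density proportional to $\det(p_t(x_k-a_i))\prod_{j<k}(x_k-x_j)$ [12]. After division by $1+t$, this is the law at time $t/(1+t)$ of bridges with $T=1$, $b_1=\dots=b_n=0$ and no barriers. Under a dilation, $\mathcal E$ and $\sigma^{-4}$ scale in the same way. Hence it suffices to prove Theorems 1.1 and 1.2 for bridges.

Fix $t$. By a *discrete ensemble* we mean non-intersecting bridges that are required to lie in given closed intervals, possibly unbounded, at the times of a finite set $S\subset(0,T)\setminus\{t\}$.

For a discrete ensemble, or one with continuous barriers, let $f_i(x)$ be $p_t(x-a_i)$ times the probability that a bridge from $(0,a_i)$ to $(t,x)$ obeys the constraints. Define $g_j(x)$ likewise from $(t,x)$ to $(T,b_j)$. We regard $f=(f_i)$ and $g=(g_j)$ as row vectors.

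By the Karlin–McGregor formula [14], for $x_1<\dots<x_n$ the determinant $\det(f_i(x_k))$ equals $\prod_k p_t(x_k-a_k)$ times the probability that the corresponding $n$ bridges obey the constraints and do not meet. The same holds for $g$. So $X(t)$ has density proportional to $\det(f_i(x_k))\det(g_j(x_k))$, and its kernel is [4]

$$
K(x,y)=f(x)\,G^{-1}g(y)^{\mathsf T},\qquad G=\int_{\mathbb R} g^{\mathsf T}f\,dx .\tag{2.1}
$$

The probabilities just mentioned are positive if all $x_k\in I_t$, so $\det G>0$ and $\rho>0$ on $I_t$. For a discrete ensemble we put $I_t=\mathbb R$. Then $f$ and $g$ are smooth, and all their derivatives have Gaussian decay.

In each of the following three situations, $K$ converges locally uniformly on $I_t^2$ together with all its derivatives.

**(A) Moving the constraints.** Enlarge every interval of a discrete ensemble by $R\in[0,\infty]$ on both sides. By dominated convergence, $K$ depends continuously on $R$.

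**(B) Moving the endpoints.** Suppose $S=\emptyset$. Replace $f_i$ by the divided difference of $a\mapsto p_t(x-a)$ at $a_1,\dots,a_i$, and similarly for $g$. This does not change $K$, and the new functions depend continuously on the endpoints, also when these coincide.

The span of the $f_i$ then consists of a Gaussian times exponential polynomials. Its non-zero elements have at most $n-1$ real zeros counted with multiplicity, so it is an extended Chebyshev space. The same is true for $g$. Hence $\det G\ne0$ and $\rho>0$ persist, and $K$ is continuous in the endpoints. We count these limits among the discrete ensembles.

**(C) Continuous barriers.** Impose the barriers only on finite sets $S_m$ increasing to a dense subset of $(0,T)\setminus\{t\}$. By continuity of paths, $f^{(m)}_i\downarrow f_i$ and $g^{(m)}_j\downarrow g_j$, and so $G^{(m)}\to G$. As functions of time and space, $f_i^{(m)}$ and $g_j^{(m)}$ solve the forward and backward heat equation in the open region between the barriers. This holds also across the times in $S_m$, because nothing is removed inside that region. They are bounded by the free heat kernels, so interior estimates give the claimed convergence.

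### 2.2. Total positivity on a doubled line

Let $\Lambda=\mathbb R_1\sqcup\mathbb R_2$ consist of two copies of $\mathbb R$, and let $x^{(1)},x^{(2)}$ be the copies of a point $x$. We order $\Lambda$ by running through $\mathbb R_1$ upwards and then through $\mathbb R_2$ downwards.

With two row-vector functions $f,\dot f:\mathbb R\to\mathbb R^n$ we associate $F:\Lambda\to\mathbb R^{2n}$ by

$$
F(x^{(1)})=(f(x),0),\qquad F(x^{(2)})=(\dot f(x),f(x)).
$$

Write $\det F(\xi)$ for the determinant with rows $F(\xi_1),\dots,F(\xi_{2n})$. We call $(f,\dot f)$ *admissible* if

$$
(-1)^{n(n-1)/2}\det F(\xi)\ge0\qquad\text{whenever }\xi_1\prec\dots\prec\xi_{2n}.\tag{2.2}
$$

Admissibility is preserved under pointwise limits. For a constant matrix $C$, it is also preserved under $\dot f\mapsto\dot f+fC$, which is a column operation, and under $(f,\dot f)\mapsto(fC,\dot fC)$, which multiplies the determinant by $(\det C)^2$.

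Let $\mathcal P_s(\xi,\eta)$ equal $p_s(x-y)$ if $\xi,\eta$ are copies of $x,y$ on the same line, and $0$ otherwise. For increasing tuples, $\det(\mathcal P_s(\xi_i,\eta_j))$ is either zero or a product of two minors of the Gaussian kernel. It is therefore non-negative [13].

Fix an affine function $\lambda\ge0$ on $[0,T]$ with $\lambda(t)>0$, and put

$$\mathcal L_s=-\big(\lambda(s)\,\partial_x+\lambda' x\big).$$

From $u\,\partial_xp_u(x-y)=-(x-y)p_u(x-y)$ we get

$$
\mathcal L_{s+u}\,p_u(x-y)=\big(\lambda(s)\,\partial_y-\lambda'y\big)\,p_u(x-y).\tag{2.3}
$$

**Lemma 2.1.** *For every discrete ensemble, $(f,\mathcal L_tf)$ is admissible.*

*Proof.* By (B) we may assume that the $a_i$ are distinct. We argue by induction over the constraints before time $t$.

*Step 1: no constraint.* Let $f_i=p_s(\cdot-a_i)$. By (2.3), $\mathcal L_sf_i$ equals $\lambda(0)\partial_{a_i}f_i$ up to a multiple of $f_i$. Approximating the derivative by a difference quotient, we see that it suffices to treat

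$$\dot f_i=\theta\,p_s(\cdot-a_i-\delta),\qquad \theta\ge0,\quad 0<\delta<\min_i(a_{i+1}-a_i).$$

Column $i$ of $F$ is then $\mathcal P_s(\cdot,a_i^{(1)})+\theta\,\mathcal P_s(\cdot,(a_i+\delta)^{(2)})$, and column $n+i$ is $\mathcal P_s(\cdot,a_i^{(2)})$. By multilinearity,

$$
\det F(\xi)=\sum_{U\subset\{1,\dots,n\}}\theta^{|U|}\det\big(\mathcal P_s(\xi_i,\eta^U_j)\big).
$$

Here $\eta_i^U=(a_i+\delta)^{(2)}$ for $i\in U$, $\eta_i^U=a_i^{(1)}$ for $i\notin U$, and $\eta^U_{n+i}=a_i^{(2)}$.

We count the inversions of $\eta^U$. The last $n$ entries contribute $n(n-1)/2$. An entry $i\notin U$ precedes all later entries. An entry $i\in U$ is inverted with exactly the later entries $j$ and $n+j$ for which $i<j\le n$, and their number is even. Hence every term has the sign required in (2.2).

*Step 2: passing a constraint.* Suppose that $(f,\mathcal L_sf)$ is admissible, with doubled function $F$, and let

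$$f^+(x)=\int_\ell^r p_u(x-y)f(y)\,dy .$$

By (2.3) and integration by parts,

$$
\mathcal L_{s+u}f^+(x)=\int_\ell^rp_u(x-y)\,\mathcal L_sf(y)\,dy+\lambda(s)\big(p_u(x-r)f(r)-p_u(x-\ell)f(\ell)\big),
$$

where terms with an infinite endpoint are absent. Thus the doubled function of $(f^+,\mathcal L_{s+u}f^+)$ is

$$
F^+(\xi)=\int\mathcal P_u(\xi,\eta)\,F^*(\eta)\,\mu(d\eta).
$$

The measure $\mu$ is Lebesgue measure on both copies of $(\ell,r)$, plus atoms of mass $\lambda(s)\ge0$ at $r^{(2)}$ and $\ell^{(2)}$. We have $F^*=F$ on the open intervals, and

$$
F^*(r^{(2)})=F(r^{(1)}),\qquad F^*(\ell^{(2)})=-F(\ell^{(1)}).
$$

We claim that $F^*$ satisfies (2.2) on these two intervals and two atoms. The point $r^{(2)}$ lies between the two intervals, so replacing it by $r^{(1)}$ keeps a tuple increasing. The point $\ell^{(2)}$ comes last, whereas $\ell^{(1)}$ comes first. Moving the last of $2n$ rows to the top is an odd permutation, and this cancels the minus sign. The claim follows.

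The composition formula [13] now gives

$$
\det F^+(\xi)=\int_{\eta_1\prec\dots\prec\eta_{2n}}\det\big(\mathcal P_u(\xi_i,\eta_j)\big)\det F^*(\eta)\,\mu^{\otimes 2n}(d\eta),
$$

so $F^+$ satisfies (2.2). $\square$

For $c\in\mathbb R$ we define

$$
D^c(x,y)=\big(\partial_x+\partial_y+c(x-y)\big)K(x,y),\qquad
\Delta_c(x)=\big(D^c_xD^c_y-D^cD^c_{xy}\big)(x,x).
$$

**Proposition 2.2.** *For every discrete ensemble, $\Delta_c\ge0$ for $c=c_+:=1/t$ and for $c=c_-:=-1/(T-t)$.*

*Proof.* Let $F$ be the doubled function of $(f,\mathcal L_tf)$. Lemma 2.1 in reversed time shows that $(g,\widetilde{\mathcal L}g)$ is admissible, where $\widetilde{\mathcal L}=-(\lambda(t)\partial_y-\lambda'y)$. Put

$$
H(y^{(1)})=(g(y),\widetilde{\mathcal L}g(y)),\qquad H(y^{(2)})=(0,g(y)).
$$

This arises from the doubled function of $(g,\widetilde{\mathcal L}g)$ by exchanging the two lines and exchanging the two blocks of columns. The first exchange reverses the order of $\Lambda$. Each exchange contributes the sign $(-1)^n$, so $H$ satisfies (2.2).

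Since $g^{\mathsf T}\mathcal L_tf+(\widetilde{\mathcal L}g)^{\mathsf T}f=-\lambda(t)(g^{\mathsf T}f)'$ integrates to zero,

$$
\mathbf G:=\int_\Lambda H^{\mathsf T}F=\begin{pmatrix}G&0\\0&G\end{pmatrix}.
$$

Therefore $\mathbf K(\xi,\eta):=F(\xi)\mathbf G^{-1}H(\eta)^{\mathsf T}$ is a projection kernel of rank $2n$ on $\Lambda$. By (2.1),

$$
\mathbf K(x^{(2)},y^{(1)})=-\lambda(t)\,D^c(x,y),\qquad c=\lambda'/\lambda(t).\tag{2.4}
$$

We have $\det F(\xi)\det H(\eta)=(\det G)^2\det(\mathbf K(\xi_i,\eta_j))_{i,j\le2n}$. Integrating out $2n-2$ common variables with the reproducing property of $\mathbf K$ gives

$$
\det\big(\mathbf K(\xi_i,\eta_j)\big)_{i,j\le2}=\frac{1}{(2n-2)!\,(\det G)^2}\int_{\Lambda^{2n-2}}\det F(\xi_1,\xi_2,Z)\det H(\eta_1,\eta_2,Z)\,dZ.\tag{2.5}
$$

Take $\xi_1=(x+\delta)^{(2)}\prec\xi_2=x^{(2)}$ and $\eta_1=x^{(1)}\prec\eta_2=(x+\delta)^{(1)}$. Divide by $\delta^2$ and let $\delta\downarrow0$. By (2.4) we obtain

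$$
\lambda(t)^2\Delta_c(x)=\frac{1}{(2n-2)!\,(\det G)^2}\int_{\Lambda^{2n-2}}\Phi(Z)\Psi(Z)\,dZ.\tag{2.6}
$$

Here $\Phi(Z)$ is the determinant with rows $\partial_xF(x^{(2)}),F(x^{(2)}),F(Z)$, and $\Psi(Z)$ is the determinant with rows $H(x^{(1)}),\partial_xH(x^{(1)}),H(Z)$.

The product $\Phi\Psi$ is symmetric in $Z$, so we may take $Z$ increasing. For almost every $Z$ and small $\delta$, no point of $Z$ lies between $\xi_1$ and $\xi_2$, or between $\eta_1$ and $\eta_2$. Moving an adjacent pair to its place in $Z$ is an even permutation. Hence (2.2) for $F$ and $H$ gives $\Phi\Psi\ge0$. The choices $\lambda(s)=s$ and $\lambda(s)=T-s$ give $c_+$ and $c_-$. $\square$

### 2.3. Proof of Theorem 1.1

Let $J(x)=\frac12(K_x-K_y)(x,x)$ and $N(x)=K_{xy}(x,x)$. On the diagonal,

$$
D^c=\rho',\qquad D^c_x=\tfrac12\rho''+(J'+c\rho),\qquad D^c_y=\tfrac12\rho''-(J'+c\rho),\qquad D^c_{xy}=N'-2cJ .
$$

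Hence

$$
\Delta_c=\tfrac14(\rho'')^2-(J'+c\rho)^2-\rho'N'+2c\rho'J.\tag{2.7}
$$

By the definition of $\Pi$ we have $N=\Pi+(\frac14(\rho')^2-J^2)/\rho$. Insert this in (2.7). The terms containing $J$ or $c$ combine to $-(J'+c\rho-J\rho'/\rho)^2$, and the others to $\frac14(\rho''-(\rho')^2/\rho)^2-\rho'\Pi'$. Thus

$$
\frac{4\Delta_c}{\rho^2}=\mathcal E-4(c+w)^2,\qquad w:=(J/\rho)'.\tag{2.8}
$$

Since $c_+-c_-=\sigma^{-2}$, at least one of $|c_\pm+w|$ is at least $\frac12\sigma^{-2}$. Proposition 2.2 now gives (1.1) for discrete ensembles, and (C) extends it to continuous barriers. At a critical point $\mathcal E=(\rho''/\rho)^2$, which gives the curvature bound.

We turn to the equality case, without barriers. By (2.8) and Proposition 2.2, equality holds at $x$ if and only if $\Delta_{c_+}(x)=\Delta_{c_-}(x)=0$. Let $d$ be the number of distinct values among the $b_j$. By time reversal, it suffices to show that $\Delta_{c_+}(x)=0$ if and only if $d=1$.

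Take $\lambda(s)=s$ in (2.6). By (2.3), $\mathcal L_t$ preserves the span of the $f_i$, so we may replace $\mathcal L_tf$ by $0$ in $\Phi$. Then $\Phi(Z)$ vanishes unless exactly $n$ points of $Z$ lie in $\mathbb R_1$. In that case $\Phi(Z)\neq0$ whenever the points of $Z$ are distinct and differ from $x^{(2)}$, by the Chebyshev property in (B).

For such $Z$, the determinant $\Psi(Z)$ has $n+2$ rows coming from $\mathbb R_1$. By (2.3) in reversed time,

$$\widetilde{\mathcal L}\,p_{T-t}(\cdot-b)=(T\partial_b+b)\,p_{T-t}(\cdot-b).$$

So the entries of $(g,\widetilde{\mathcal L}g)$ span an extended Chebyshev space of dimension $n+d$.

If $d=1$, these $n+2$ rows are linearly dependent, and the integrand in (2.6) vanishes.

If $d\ge2$, they are linearly independent for distinct points different from $x^{(1)}$, and their first halves span $\mathbb R^n$. The rows $(0,g(z))$ with $z\ne x$ span $\{0\}\times\mathbb R^n$, so some $n-2$ of them complete a basis of $\mathbb R^{2n}$. The integrand in (2.6) is then continuous, non-negative and not identically zero. Hence $\Delta_{c_+}(x)>0$. $\square$

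### 2.4. Proof of Theorem 1.2

By Theorem 1.1, critical points never degenerate. To count them by deformation, we must also prevent them from escaping to the boundary.

**Lemma 2.3.** *Let $I$ be an open interval. Let $\rho\in C^2(I)$ be positive with integral $n$, tend to $0$ at both ends of $I$, and have no degenerate critical point. Let $\rho^{(m)}\in C^2(\mathbb R)$ be sums of $n$ positive log-concave probability densities, converging to $\rho$ in $C^2_{\rm loc}(I)$. Then, for large $m$, the functions $\rho^{(m)}$ and $\rho$ have the same finite number of critical points.*

*Proof.* Choose a compact interval $I'\subset I$ with $\int_{I'}\rho>n-\frac12$, and put $\delta=1/(2|I'|)$. Choose $x_-,x_+\in I$ to the left and right of $I'$ with $\rho(x_\pm)<\delta/2$.

For large $m$, every summand $\varphi$ of $\rho^{(m)}$ has mass greater than $\frac12$ in $I'$. So $\varphi$ exceeds $\delta$ somewhere in $I'$, while $\varphi(x_\pm)<\delta/2$. By log-concavity, $e^{-\nu x}\varphi(x)$ is non-decreasing on $(-\infty,x_-]$, where $\nu=\log2/(x_+-x_-)$. Hence $(\rho^{(m)})'\ge\nu\rho^{(m)}>0$ there, and in the limit $\rho'\ge\nu\rho>0$ on $I\cap(-\infty,x_-]$. The right end is symmetric.

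All critical points therefore lie in $(x_-,x_+)$. There the zeros of $\rho'$ are simple, and $C^2$ convergence preserves their number. $\square$

A discrete ensemble is a Gaussian measure conditioned on a convex set of paths, or a weak limit of such measures. So each $X_k(t)$ has a log-concave density [3, 17], which is positive on $\mathbb R$. By Theorem 1.1 and Lemma 2.3, the number of critical points is locally constant, hence constant, along the deformations (A) and (B).

We first remove all constraints by (A), and then move all endpoints to $0$ by (B). We arrive at the GUE, for which [11]

$$
\rho'(x)=-\sqrt n\,\sigma^{-2}\,\psi_n(x/\sigma)\,\psi_{n-1}(x/\sigma).\tag{2.9}
$$

Here the $\psi_k$ are the orthonormal Hermite functions for the weight $e^{-x^2/2}$. This function has $2n-1$ zeros. So every discrete ensemble has $2n-1$ critical points.

For continuous barriers we apply Lemma 2.3 to the approximation (C). We need to check that $\rho$ tends to $0$ at the ends of $I_t$. At an infinite end this follows from the Gaussian bounds on $f$ and $g$.

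Consider a finite lower barrier. By regularity there are $s_k\downarrow t$ and $C$ with $\ell(s_k)\ge\ell(t)-C\sqrt{s_k-t}$. For a Brownian motion $W$ started at $0$, Blumenthal's zero–one law gives

$$\liminf_k W(s_k-t)/\sqrt{s_k-t}=-\infty\quad\text{almost surely.}$$

Hence the probability that a Brownian motion from $(t,x)$ stays above $\ell$ until time $(t+T)/2$ tends to $0$ as $x\downarrow\ell(t)$. Each $g_j(x)$ is at most a constant times this probability, and $f$ is bounded. Thus $\rho(x)\to0$. The upper barrier is treated in the same way.

So $\rho$ has $2n-1$ non-degenerate critical points. As $\rho$ vanishes at both ends, they alternate, beginning and ending with a maximum.

Finally, suppose that all times are regular and the endpoints are distinct. The density is smooth in $(t,x)$, so the implicit function theorem shows that the $n$ maxima form disjoint smooth curves. Fix a small $\delta>0$. As $t\downarrow0$, the mass of $\rho$ in $[a_k-\delta,a_k+\delta]$ tends to $1$, and its mass in the two adjacent intervals of length $\delta$ tends to $0$. So there is a local maximum within $2\delta$ of each $a_k$, and these are all the maxima. The same argument applies as $t\uparrow T$. $\square$

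### 2.5. Proof of Corollary 1.4

The functions $\rho$ and $\Pi$ do not depend on the gauge. Marking the quantities computed from $\widehat K$ with a hat, Theorem 1.1 gives

$$\widehat{\mathcal E}(0)\ge(\gamma\sigma)^{-4}.\tag{2.10}$$

The numbers $\widehat\rho\,'(0)$, $\widehat\rho\,''(0)$ and $\widehat\Pi'(0)$ are smooth functions of the derivatives of $\widehat K$ of order at most three at $(0,0)$. They vanish for $\mathbb K^{\rm S}$. Under the hypothesis of (i) they are $\mathcal O(\varepsilon)$, so $\widehat{\mathcal E}(0)=\mathcal O(\varepsilon^2)$. With (2.10), this proves (i).

Under (1.2), the term $\widehat K_u\widehat K_v/\widehat K$ contributes only $\mathcal O(\varepsilon^2)$ to $\widehat\Pi'(0)$. Up to errors $o(\varepsilon)$ we find

$$
\widehat\rho\,'(0)=\frac\varepsilon\pi(\alpha+\kappa\cos\phi),\qquad
\widehat\rho\,''(0)=-\frac{2\varepsilon}\pi\kappa\sin\phi,\qquad
\widehat\Pi'(0)=\frac\varepsilon\pi(\alpha-\kappa\cos\phi).
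$$

Since $\widehat\rho(0)\to1/\pi$, the phase cancels:

$$\widehat{\mathcal E}(0)=4\varepsilon^2(\kappa^2-\alpha^2)+o(\varepsilon^2).$$

With (2.10), this proves (ii). $\square$

### 2.6. Proof of Theorem 1.6

*(i)* Up to gauge, the kernel of NIBM is [6, 12]

$$
\frac1{(2\pi i)^2}\int d\zeta\oint d\omega\,\frac{E(\zeta)}{E(\omega)}\,\frac{e^{u\omega-v\zeta}}{\zeta-\omega},\qquad E(\zeta)=e^{t\zeta^2/2}\prod_{j=1}^n\Big(\zeta-\frac{a_j}t\Big).
$$

The $\omega$-contour encircles the zeros of $E$, and the $\zeta$-contour is a vertical line disjoint from it. Applying $\partial_u+\partial_v$ gives $\rho'=-PQ$, where

$$
P(x)=\frac1{2\pi i}\int_{i\mathbb R}E(\zeta)e^{-x\zeta}d\zeta,\qquad Q(x)=\frac1{2\pi i}\oint\frac{e^{x\omega}}{E(\omega)}d\omega .
$$

Shifting the contour, we obtain

$$P(x)=t^{-n}p_t(x)\,\mathbb E\prod_j(x+i\sqrt t\,Z-a_j)$$

with $Z$ standard normal. The expectation equals $\mathbb E\det(x-M(t))$, see [2]. So $P$ has at most $n$ real zeros, and the exponential polynomial $Q$ has at most $n-1$.

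By Theorem 1.2, both bounds are attained and all these zeros are simple and distinct. The zeros of $P$ move continuously with the $a_j$, and $\rho''$ does not vanish at them. When all $a_j=0$ they are the maxima, by (2.9) and the interlacing of Hermite zeros. Hence they are the maxima for all $a_j$.

*(ii)* Differentiating the kernel shows that the Pearcey density has derivative $-P_\tau Q_\tau$. We use the approximation of [6, 18]. Let $\beta=(2m)^{1/4}$ and $t=\beta^2-\tau$, and take $m$ initial eigenvalues at each of $\pm t\beta$. Up to a constant factor, which cancels in $PQ$, the function $E$ becomes

$$
E_m(\zeta)=\exp\big(m\chi(\zeta^2/\beta^2)-\tau\zeta^2/2\big),\qquad \chi(z)=z+\log(1-z).
$$

It converges pointwise to $e^{-\zeta^4/4-\tau\zeta^2/2}$. Both the loop around $\pm\beta$ and $\Gamma^{\rm P}$ may be deformed into four rays making the angle $\pi/6$ with the real axis. There is $c>0$ such that, for all $s>0$,

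$$
\chi(-s)\le-c\min(s,s^2),\qquad \Re\chi(se^{\pm i\pi/3})=\tfrac s2+\tfrac12\log(1-s+s^2)\ge c\min(s,s^2).
$$

By dominated convergence, the corresponding functions $P^{(m)},Q^{(m)}$ tend to $P_\tau,Q_\tau$ with all $x$-derivatives, locally uniformly in $(\tau,x)$.

We claim that the real zeros of $P_\tau$ and $Q_\tau$ are simple. Let $V_\tau$ be either function, and suppose that $V_{\tau_0}$ has a zero of order $k\ge2$ at $x_0\in\mathbb R$. The function $V$ is entire in $(\tau,x)$ and solves $\partial_sV=\frac12V''$, where $s=\pm(\tau-\tau_0)$. By Taylor expansion, $|s|^{-k/2}V(x_0+\sqrt{|s|}\,z)$ tends to a non-zero multiple of the Hermite polynomial ${\rm He}_k(z)$ as $s\uparrow0$, and of ${\rm He}_k(iz)$ as $s\downarrow0$.

By Rouché's theorem, the zeros of $V$ in a small fixed disc around $x_0$ are therefore simple for small $s\ne0$. For $s<0$, $k$ of them are real, and for $s>0$ at most one is real. Moreover, $V$ does not vanish on the boundary of the disc for small $|s|$.

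For large $m$, the approximating function has the same numbers of real zeros in the disc at two fixed values of $s$ of opposite signs. It does not vanish at the two real boundary points for any $s$ in between. By (i) its real zeros are always simple, so their number cannot change. This contradiction proves the claim.

Integration by parts gives $P_\tau'''+\tau P_\tau'=xP_\tau$ and $Q_\tau'''+\tau Q_\tau'=-xQ_\tau$. Consequently

$$P_\tau''Q_\tau-P_\tau'Q_\tau'+P_\tau Q_\tau''+\tau P_\tau Q_\tau$$

is constant. It vanishes at $0$, because $P_\tau$ is even and $Q_\tau$ is odd. A common real zero would thus satisfy $P_\tau'Q_\tau'=0$, which the claim excludes. So all real zeros of $P_\tau Q_\tau$ are simple.

Each real zero of $P_\tau$ is a limit of zeros of $P^{(m)}$, which are maxima by (i). Being non-degenerate, it is itself a maximum. In the same way, the real zeros of $Q_\tau$ are minima. $\square$
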